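# A short proof of identifiability for the copula-based transformed linear model with dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Zhang (2024) model a survival time and a dependent censoring time by two linear regressions that share an unknown transformation and have errors joined by a parametric copula. Their main theorem asserts that this model is identifiable. We show that the assertion is false as printed, because it omits a condition on the covariates that its proof uses. We then give a short proof of a corrected theorem. The left tail identifies the regression coefficients, one identity for the minimum of two linear functions identifies the transformation, and the error distribution can then be read from the data. The result contains the setting implicit in the original proof and uses fewer of its tail assumptions. It also covers shared covariates and, for analytic error distributions, bounded covariates and finite follow-up. When the covariate values form a convex set, the added conditions on their range are sharp.

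*Keywords:* Competing risks, Copula, Dependent censoring, Identifiability, Transformation model

## 1. Introduction

A subject may leave a study for reasons connected with the event under investigation. The survival time $T$ and the censoring time $C$ are then dependent, and only the earlier one is recorded. Such data do not determine the joint distribution of $T$ and $C$ (Tsiatis, 1975), so every model for dependent censoring needs an identifiability argument.

Several kinds of restriction have been used. Zheng and Klein (1995) take the copula as known, while Czado and Van Keilegom (2023) take the copula and the margins to be parametric. Heckman and Honoré (1989), Abbring and van den Berg (2003) and Lee (2006) exploit variation in covariates. More recently, Shih et al. (2026) identify relative covariate effects from derivatives of the overall survival function, and Tedesco (2026) identifies an Archimedean copula from one excluded covariate. Deresa and Van Keilegom (2021) combine an unknown transformation with bivariate normal errors. Yu and Zhang (2024), hereafter YZ, extend that model to nonnormal errors. Their identifiability theorem (YZ, Theorem 2.1), on which their asymptotic theory rests, is our subject.

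The proof in YZ compares the tails of two densities and of their derivatives, and applies an auxiliary lemma to obtain the regression coefficients. It then treats the margins, the copula and the transformation in three further steps. We identify the transformation immediately after the coefficients. The margins and the copula then need no separate arguments.

This paper makes three contributions. First, we give a counterexample that satisfies all the assumptions of YZ, so their statement cannot be proved without amendment. Second, we prove the amended statement by an elementary argument with no auxiliary lemma. Third, we show that the same argument applies to the first simulation design of YZ, whose shared, bounded covariates lie outside the reach of their proof.

The ingredients have precedents. Our first step shortens the tail comparison of YZ, who follow Deresa and Van Keilegom (2021). Our key identity is an integrated form of the derivative-ratio method of Horowitz (1996), which Lee (2006) carried over to competing risks. Tracing out a joint survival function by moving the covariates goes back to Heckman and Honoré (1989), and Abbring and van den Berg (2003) use analytic continuation to weaken the range condition. The counterexample adapts a copula perturbation of Schwarz et al. (2013).

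Section 2 presents the model, the counterexample and the theorem. Section 3 examines the scope of the theorem, and Section 4 concludes. The proof of the theorem is in Appendix A.

## 2. Model specification

### 2.1. Linear transformation model

For covariates $X\in\mathbb R^p$ and $W\in\mathbb R^q$, which may overlap or coincide, the real-valued times $T$ and $C$ satisfy

$$
H(T)=X^\top\beta+\varepsilon_T,\qquad H(C)=W^\top\eta+\varepsilon_C. \tag{2.1}
$$

The unknown function $H$ is differentiable and strictly increasing, with $H(0)=0$ and derivative $h$. The errors have positive densities $f_T$ and $f_C$, so $H$ maps $\mathbb R$ onto $\mathbb R$. The two densities are indexed by parameters $\lambda_T$ and $\lambda_C$, and the copula $\mathcal C_r$ of the errors by a parameter $r$.

Put $\theta=(\beta,\eta,\lambda_T,\lambda_C,r)$. Write $F_{T|C}$ and $F_{C|T}$ for the conditional distribution functions of the errors, and let

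$$
S(t,t')=P(\varepsilon_T>t,\ \varepsilon_C>t').
$$

As usual, distinct values of $(\lambda_T,\lambda_C,r)$ are understood to give distinct functions $S$.

### 2.2. Distribution of the observation

Let $A$ be an administrative censoring time and let $V=\min(T,C)$. Besides the covariates, we observe $Z=\min(V,A)$, $\Delta=I(Z=T)$ and $\xi=I(Z=C)$. As in the likelihood of YZ, ties have probability zero and $A$ has a density $f_A$ free of the covariates. The end of follow-up is $\tau=\sup\{z:P(A>z)>0\}\le\infty$.

The covariates act only through the *index* $m=(a,b)=(x^\top\beta,w^\top\eta)$. At index $m$, the subdensities of $V$ on $\{T<C\}$ and on $\{C<T\}$ are

$$
\begin{aligned}
q_T(z\mid m)&=f_T(H(z)-a)\,\{1-F_{C|T}(H(z)-b\mid H(z)-a)\}\,h(z),\\
q_C(z\mid m)&=f_C(H(z)-b)\,\{1-F_{T|C}(H(z)-a\mid H(z)-b)\}\,h(z),
\end{aligned} \tag{2.2}
$$

and the survival function of $V$ is

$$
R(z\mid m)=S(H(z)-a,\,H(z)-b)=1-\int_{-\infty}^z (q_T+q_C)(y\mid m)\,dy. \tag{2.3}
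$$

The density of $(Z,\Delta,\xi)$ has the three components $q_T\,P(A>z)$, $q_C\,P(A>z)$ and $R\,f_A(z)$.

We use the following assumptions of YZ and keep their numbering.

- **(A1)** The pair of errors is independent of $(X,W)$.
- **(A2)** $A$ is conditionally independent of $(T,C)$ given the covariates.
- **(A4)** The covariance matrices of $X$ and of $W$ are nonsingular.
- **(A5)** The law of $A$ does not involve $(\theta,H)$.
- **(A6)** There is a fixed function $k\ge0$ such that, for every admissible $H$, the product $h(z)k(z)$ has a limit in $(0,\infty)$ as $z\to-\infty$.
- **(A7)** For each marginal density $f$, the function $g=(\log f)'$ is strictly decreasing, vanishes at $0$ and has a finite limit at $-\infty$.
- **(A8)** For all parameter and covariate values, the two conditional distribution functions in (2.2) tend to $0$ as $z\to-\infty$.
- **(A10)** Let $f_1,f_2$ be densities in the family for $\varepsilon_T$, let $H_1,H_2$ be admissible, and let $0<c<\infty$. If, as $z\to-\infty$,
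$$
\frac{H_1(z)}{H_2(z)}\to\frac1c\qquad\text{and}\qquad \frac{f_1(H_1(z)-x^\top\beta_1)}{f_2(H_2(z)-x^\top\beta_2)}\to c\quad\text{for all }x,
$$
then $c=1$. The same holds for $\varepsilon_C$, with $w$ and $\eta_j$ in place of $x$ and $\beta_j$.

YZ also impose (A7) and (A10) at $+\infty$, together with the next two assumptions. Our theorem needs none of these.

- **(A3)** Each of the events $Z=T$, $Z=C$ and $Z=A$ has positive probability.
- **(A9)** For two members of a marginal family, and at either end of the line, $g_1/g_2\to1$ if and only if their parameters coincide or $f_1/f_2\to1$.

Two points of reading should be recorded. The limit in (A7) is taken to be finite, as it is in the proof of Lemma D.1 of YZ. Also, YZ state (A8) at "$-\infty$ or $+\infty$" but use it at $-\infty$, and this is the only possible choice. At $+\infty$, integrating (2.2) would give $P(V>z)\sim P(T>z)+P(C>z)$ at each index, although the right side is at least $2P(V>z)$.

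Theorem 2.1 of YZ claims that (A1)–(A10) identify $(\theta,H)$. To see what is missing, let $\mathcal D$ be the set of values of $(X,W)$. Define the index set $\mathcal I$ and, for any $K\subset\mathcal I$, its set of *gaps* by

$$
\mathcal I=\{(x^\top\beta,w^\top\eta):(x,w)\in\mathcal D\},\qquad G(K)=\{a-b:(a,b)\in K\}.
$$

**Proposition 2.1.** *Fix covariates satisfying (A4) and coefficients $(\beta,\eta)$ for which $G(\mathcal I)$ is not dense in $\mathbb R$. There is a model satisfying all of (A1)–(A10) in which $r$ is not identified at these coefficients. If $G(\mathcal I)$ is finite, every $S$ in the model can be taken real analytic.*

**Proof.** Let each marginal family consist of the single logistic law $L(t)=e^t/(1+e^t)$. Take $k\equiv1$, and let $A$ be standard normal. Let $A$, the error pair and the covariates be mutually independent. For a smooth function $B\not\equiv0$ that vanishes on the boundary of the unit square, put

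$$
\mathcal C_r(u,v)=uv+rB(u,v).
$$

For $r$ in a small interval around $0$, these are distinct copulas with densities between $1/2$ and $3/2$.

Assumptions (A1)–(A6) hold by construction. Assumption (A7) holds at both ends because $g=1-2L$, and (A9) is trivial for a family with one member. The bound on the copula density gives $F_{T|C}(t\mid t')\le\frac32L(t)$, and likewise for $F_{C|T}$, so (A8) holds. Finally, $\log f(t)=-|t|+o(1)$ at both ends. The second limit in (A10) therefore forces $H_1-H_2$ to stay bounded at the end in question, and so $c=1$.

At $H(z)=z$, the observed density involves $\mathcal C_r$ and its first derivatives only at the points $(u,v)=(L(z-a),L(z-b))$. These satisfy $L^{-1}(v)-L^{-1}(u)\in G(\mathcal I)$, so they miss an open disc in the square. If $B$ is supported in that disc, the observed density does not depend on $r$.

If $G(\mathcal I)$ is finite, take instead the polynomial

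$$
B(u,v)=uv(1-u)(1-v)\prod_{d\in G(\mathcal I)}\{v(1-u)-e^d u(1-v)\}^2,
$$

which vanishes together with its gradient at all those points. ∎

YZ allow $\beta=0$ and $\eta=0$, where $G(\mathcal I)=\{0\}$. Their statement therefore fails for every covariate distribution satisfying (A4). With bounded covariates it fails at every $(\beta,\eta)$. The corrected statement is as follows.

**Theorem 2.1** (Identifiability of the model). *Assume (A1), (A2), (A4)–(A8) and (A10), as stated above. Suppose that $(\theta_1,H_1)$ and $(\theta_2,H_2)$ give the same density of $(Z,\Delta,\xi)$ for all $(x,w)\in\mathcal D$.*

*(i) We have $\beta_1=\beta_2$ and $\eta_1=\eta_2$.*

*Let $K$ be any convex subset of the resulting common index set $\mathcal I$.*

*(ii) Suppose that $G(K)=\mathbb R$ and that, for each $z$, $P(Z>z\mid m)>0$ for some $m\in K$. Then $(\theta_1,H_1)=(\theta_2,H_2)$.*

*(iii) Suppose that $G(K)$ has more than one point, that $\tau>0$, and that $S_1,S_2$ are real analytic on $\mathbb R^2$. Then $\theta_1=\theta_2$, and $H_1=H_2$ on $(-\infty,\tau)$.*

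The proof is given in Appendix A.

## 3. Scope of the theorem

**The setting of the original proof.** Step 2 in Appendix A of YZ differentiates in $x$ with $w$ held fixed and cancels $\beta$, and then does the same for $w$ and $\eta$. Step 3 infers that two copulas are equal from their values at the points $(F_T(-x^\top\beta),F_C(-w^\top\eta))$, where $F_T,F_C$ are the marginal distribution functions. It thus treats these points as filling the unit square. Step 4 needs $P(A>z)>0$ for every $z$.

The setting implicit in that proof is therefore $\mathcal I=\mathbb R^2$ and $\tau=\infty$. Part (ii) with $K=\mathbb R^2$ gives the full conclusion of YZ there. Its positivity condition is automatic, because $R(z\mid a,b)\to1$ as $a,b\to\infty$. Part (ii) also allows $\mathcal I$ to be a line, as happens for one shared covariate ranging over $\mathbb R$ with $\beta\ne\eta$.

**Sharpness.** If $P(Z>z_0\mid m)=0$ for all $m\in\mathcal I$, then $H$ can be altered beyond $\max(z_0,0)$ without affecting the data. A follow-up condition is therefore needed to identify $H$ everywhere.

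Now suppose that $\mathcal I$ is convex, as it is whenever $\mathcal D$ is. Then $G(\mathcal I)$ is an interval, and there are three cases.

| $G(\mathcal I)$ | Identification, given the follow-up conditions of Theorem 2.1 |
|---|---|
| The whole line | Holds for all families, by (ii) |
| A proper interval of positive length | Holds for analytic families, by (iii); can fail otherwise, by Proposition 2.1 |
| One point | Can fail even for analytic families, by Proposition 2.1 |

**The simulation design of YZ.** Their Scenario 1 uses the Frank copula and the margins

$$
f_\lambda(t)=e^t(1+\lambda e^t)^{-1-1/\lambda}.
$$

Here $g(t)=(1-e^t)/(1+\lambda e^t)$, which gives (A7). Since $f_\lambda(t)\sim e^t$ at $-\infty$, (A10) follows as in Proposition 2.1. The Frank copula has a bounded density, which gives (A8), and $S$ is real analytic.

The covariates are $X=W=(X_1,X_2)$, with $X_1$ binary and $X_2$ uniform on $(0,5)$. The two coefficients of $X_2$ are $1.4$ and $0.8$, and $A$ is uniform on $[0,3]$. Part (iii) applies with $K=\{(1.4s,0.8s):0<s<5\}$ and $\tau=3$. It identifies all of $\theta$, and it identifies $H$ up to the end of follow-up.

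## 4. Concluding remarks and future research

The tail assumptions of YZ are needed only for the regression coefficients. Once these are known, the transformation is determined by the way overall survival responds to a change of index, and the error distribution follows.

Two questions remain. For purely discrete covariates, Theorem 2.1 identifies only the coefficients. Proposition 2.1 shows that any stronger result for finite designs must use properties of the particular copula family. We have also not examined the consistency and asymptotic normality results of YZ, whose proofs rely on identifiability.

## Appendix A. Proof of Theorem 2.1

By (A5), we may cancel $P(A>z)$ from the observed densities for $z<\tau$. Hence, at every covariate value, the two parameter values give the same $q_T$ and $q_C$ on $(-\infty,\tau)$. By (2.3) they also give the same $R$ there.

**(Step 1) The coefficients.** Let $f_1,f_2$ be the two densities of $\varepsilon_T$. All limits in this step are taken at $-\infty$. By (A6), $h_2/h_1$ tends to some $c\in(0,\infty)$, so $H_1/H_2\to1/c$ by L'Hôpital's rule. Equating the two expressions for $q_T$ and using (A8), we find that for every value $x$ of $X$,

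$$
\ell(z,x):=\log f_1(H_1(z)-x^\top\beta_1)-\log f_2(H_2(z)-x^\top\beta_2)\to\log c. \tag{A.1}
$$

By (A7), $(\log f_j)'$ tends to some $\gamma_j\in(0,\infty)$. The mean value theorem then gives, for all $x,x'\in\mathbb R^p$,

$$
\ell(z,x)-\ell(z,x')\to(x'-x)^\top(\gamma_1\beta_1-\gamma_2\beta_2). \tag{A.2}
$$

By (A.1), this limit is zero when $x$ and $x'$ are values of $X$. Their differences span $\mathbb R^p$ by (A4), so $\gamma_1\beta_1=\gamma_2\beta_2$.

Now (A.2) extends (A.1) to all $x\in\mathbb R^p$, and (A10) yields $c=1$. Dividing (A.1) by $H_2(z)$ and using $\log f_j(t)\sim\gamma_jt$ gives $\gamma_1=\gamma_2$. Thus $\beta_1=\beta_2$. The same argument with $q_C$ gives $\eta_1=\eta_2$, which proves (i).

**(Step 2) The transformation.** Take $m_0,m_1\in K$, and put

$$
m_s=(a_s,b_s)=(1-s)m_0+sm_1,\qquad M_s=\min(a_s+\varepsilon_T,\ b_s+\varepsilon_C).
$$

By (A1), $M_s$ has the law of $H(V)$ at index $m_s$. The path $s\mapsto M_s$ is continuous and has at most two linear pieces. Its slope $M_s'$ is $a_1-a_0$ where the first entry is smaller and $b_1-b_0$ where the second is. For any bounded interval $J$, a change of variable on each piece gives

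$$
\int_J\{I(M_1>t)-I(M_0>t)\}\,dt=\int_0^1 I(M_s\in J)\,M_s'\,ds.
$$

Choose $J=(H(y),H(y')]$ with $y<y'<\tau$, take expectations, and substitute $t=H(z)$. The integrands are bounded, so Fubini's theorem gives

$$
\begin{aligned}
&\int_y^{y'}\{R(z\mid m_1)-R(z\mid m_0)\}\,dH(z)\\
&\qquad=\int_0^1\!\!\int_y^{y'}\{(a_1-a_0)\,q_T(z\mid m_s)+(b_1-b_0)\,q_C(z\mid m_s)\}\,dz\,ds.
\end{aligned} \tag{A.3}
$$

Since $m_s\in K\subset\mathcal I$, everything in (A.3) except $dH$ is common to the two parameter values. Also, $R$ is continuous in $z$. Therefore $dH_1=dH_2$ in a neighbourhood of every $z<\tau$ at which $R(z\mid\cdot)$ is not constant on $K$. We check that every $z<\tau$ has this property.

*Under (ii),* $R(z\mid m)>0$ for some $m\in K$, and $R(z\mid m)<1$ because $f_T$ is positive. If $a$ or $b$ is unbounded below on $K$, then $\inf_K R(z\mid\cdot)=0$. Otherwise, $G(K)=\mathbb R$ forces each of $a$ and $b$ to be unbounded above. Taking midpoints makes them large together, so $\sup_K R(z\mid\cdot)=1$. In either case $R(z\mid\cdot)$ is not constant.

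*Under (iii),* $S$ is positive everywhere, since a zero would make this analytic function vanish on a quadrant and hence identically. Take distinct $m_0,m_1\in K$. The function $s\mapsto S(H(z)-a_s,H(z)-b_s)$ is positive and analytic on $\mathbb R$. It tends to $0$ at an end of the line where $a_s$ or $b_s$ tends to $-\infty$. It is therefore not constant on $[0,1]$.

Thus $H_1-H_2$ is locally constant on $(-\infty,\tau)$. This interval contains $0$, because $\tau=\infty$ under (ii) and $\tau>0$ under (iii). Since $H_1(0)=H_2(0)$, we obtain $H_1=H_2$ on $(-\infty,\tau)$.

**(Step 3) The error distribution.** Write $H$ for the common transformation. By (2.3), $S_1$ and $S_2$ agree on the set

$$
\{(H(z)-a,\ H(z)-b):z<\tau,\ (a,b)\in K\}.
$$

Under (ii) this set is $\mathbb R^2$, because $H$ is onto and $a-b$ takes every real value.

Under (iii), choose $m_0,m_1\in K$ with different gaps. The affine map $(t,s)\mapsto(t-a_s,t-b_s)$ is then invertible, so the set contains the open image of $(-\infty,0)\times(0,1)$. Real analytic functions on $\mathbb R^2$ that agree on a nonempty open set agree everywhere.

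In both cases $S_1=S_2$, so the two values of $(\lambda_T,\lambda_C,r)$ coincide. ∎
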